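\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{fullpage}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\rX}{\boldsymbol{X}}
\newcommand{\rY}{\boldsymbol{Y}}
\newcommand{\rM}{\boldsymbol{M}}
\newcommand{\rS}{\boldsymbol{S}}
\newcommand{\rPi}{\boldsymbol{\Pi}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\nxt}{\operatorname{next}}
\newcommand{\planted}{\mathrm{Planted}}
\newcommand{\one}[1]{\mathbf{1}[#1]}

\title{A Short Proof of the Streaming Lower Bound\\ for the Needle Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
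In the needle problem, a streaming algorithm reads $t$ samples and has to
decide whether they are uniform, or whether a hidden random element was planted
in each position with probability $p$. Lovett and Zhang (FOCS 2023) proved that
an algorithm with $\ell$ passes and space $s$ needs
$\ell p^2 st\log t=\Omega(1)$. Braverman, Garg, Li, Wang, Woodruff and Zhang
(STOC 2024) removed the logarithm, using a new measure of multi-pass information
complexity.

We give a short, self-contained proof of the sharp bound. It relies on no lower
bound from communication complexity, and its two main steps are Jensen's
inequality and a single application of the chain rule. It also yields a stronger
statement: for every domain size and every $p\le 1/2$, the two error
probabilities of the algorithm add up to at least $4^{-\ell p^2st}$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The \emph{needle problem} \cite{AMOP08,CMVW16} asks how much memory it takes to
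notice that one element of a random stream is too frequent. Its parameters are a
domain size $n$, a stream length $t$ and a probability $p\in(0,1)$. The stream
$X\in[n]^t$ comes from one of two models:
\begin{itemize}
\item \textbf{Uniform:} the $t$ samples are independent and uniform in $[n]$.
\item \textbf{Planted:} draw a uniform stream and an independent uniform
$x\in[n]$, called the needle. Then overwrite each sample by $x$, independently
with probability $p$.
\end{itemize}
An algorithm with $s\ge1$ bits of memory makes $\ell$ passes over the stream and
then names a model. We measure its \emph{total error}
$$
\err=\Pr_{\text{uniform}}[\text{it outputs ``planted''}]
    +\Pr_{\text{planted}}[\text{it outputs ``uniform''}].
$$
Blind guessing has $\err=1$, and being correct with probability at least $2/3$
gives $\err\le2/3$.

\paragraph{Known tradeoffs.}
A natural algorithm splits the stream into windows of length $w$, where
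$2\le w\le\min(t,1/p)$, and looks for a repeated element inside each window. It
uses space $O(w\log n)$. Each window receives two needles with probability
$\Omega(p^2w^2)$, so
\begin{equation}
\label{eq:upper}
\err\le 2^{-\Omega(p^2wt)}+tw/n .
\end{equation}
Over a large domain it is therefore enough to store about $1/(p^2t)$ samples.
Following the work of Andoni et al.\ \cite{AMOP08}, Crouch et al.\ \cite{CMVW16}
conjectured that one-pass algorithms need $p^2st=\Omega(1)$. The main theorem of
Lovett and Zhang \cite{LZ23} is the bound $\ell p^2st\log t=\Omega(1)$, for
$n=\Omega(t^2)$. Braverman et al.\ \cite{BGLWWZ24} improved it to
$\ell p^2st=\Omega(1)$, for $n\ge100t$. We give a short proof of the following
theorem, which contains both results.

\begin{theorem}[Main theorem]
\label{thm:main}
Let $n,t,\ell,s\ge1$. If $p\le1/2$, then every randomized $\ell$-pass algorithm
with space $s$ for the needle problem has
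$$
\err\ge4^{-\ell p^2st}.
$$
Consequently, for every $p\in(0,1)$, if $\err\le2/3$ then $\ell p^2st\ge1/4$.
\end{theorem}

The bound of \cite{LZ23} follows since the two models coincide when $t=1$, and
$\log t\ge1$ otherwise. The theorem also covers errors that are not constant.
For $p\le1/2$, the distinguishing advantage $1-\err$ is $O(\ell p^2st)$, and
total error $\delta$ requires $\ell p^2st\ge\frac12\log(1/\delta)$.

\subsection{Application: frequency moments of stochastic streams}

For completeness we recall the standard application
\cite{CMVW16,LZ23,BGLWWZ24}. Fix an integer $k>2$. The $k$-th frequency moment
\cite{AMS99} is $F_k=\sum_x f_x^k$, where $f_x$ counts the occurrences of $x$.
Let $t=n$ be large and let $p=Cn^{1/k-1}$. In the uniform model
$\E[F_k]=O_k(n)$. In the planted model $F_k\ge(pt/2)^k=(C/2)^kn$ with
probability $1-o(1)$. If $C=C(k)$ is large enough, then approximating $F_k$
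within a factor of two distinguishes the models, and so requires
$\ell s=\Omega_k(n^{1-2/k})$.

\subsection{Proof approach}

As in \cite{BGLWWZ24}, we plant the needle in two stages. Each position first
becomes a \emph{candidate} with probability $2p$, and each candidate then
receives the needle with probability $1/2$. The \emph{transcript} records the
memory just before each candidate and at the end of each pass. The proof has two
ingredients, and both measure information in the uniform model.

First, the total error is at least $2^{-K/4}$, where $K$ is the information that
the transcript carries about the samples at the candidates
(Lemma~\ref{lemma:error}). Given the transcript these samples are independent,
so its likelihood ratio is an average of products. Jensen's inequality bounds
this ratio from below, one factor at a time. This is where the probability $1/2$
helps: it keeps every factor away from zero.

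Second, $K$ is small on average (Lemma~\ref{lemma:cost}). The sample at a
candidate $a$ can affect the transcript only through the memory at the next
candidate $b$. We charge its information to a cost $c(a,b)$ that does not depend
on the other candidates. By the chain rule, the costs of all pairs ending at $b$
add up to at most $\ell s$. There are $t$ choices for $b$, and two given
positions are both candidates with probability $4p^2$. This is the origin of the
product $\ell p^2st$.

\subsection{Related works}

The proof of Lovett and Zhang \cite{LZ23} starts from the theorem of Gronemeier
\cite{Gro09} and Jayram \cite{Jay09} on the information complexity of
multi-party AND. It deduces a lower bound for asymmetric set-disjointness,
transfers it to sets of fixed sizes, and embeds these sets in the stream through
a recursively sampled system of intervals. None of these steps is needed here.

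The closest work is that of Braverman et al.\ \cite{BGLWWZ24}. The two-stage
planting is theirs, as is the plan of charging information to pairs of
consecutive candidates. To carry out this plan, they define a multi-pass
information complexity that extends the one-pass measure of \cite{BGW20}, and
prove that it is at most $2\ell st$. They then turn the algorithm into a
protocol for a multi-party problem called MostlyEq, and prove an information
lower bound for that problem. Their measure has since been applied to learning
problems and to other planted problems \cite{LWZ25,GHPS26}.

Our contribution is to replace both halves of this argument. Their measure
conditions on memory states, pass by pass, and has to track the independence
that survives this conditioning. Our cost treats all passes together and
conditions on the samples outside an interval, so that its upper bound is just
the chain rule. In place of the simulation and the lower bound for MostlyEq, we
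use the short computation in Lemma~\ref{lemma:error}. That computation applies
to every transcript and discards no bad events, which is why the result holds
for all domain sizes and all errors.

The idea that a disjointness lower bound becomes easier, and sensitive to small
errors, when only half of the players hold the common element is due to Kamath,
Price and Woodruff \cite{KPW21}. Claim~\ref{claim:rectangle} is the usual
rectangle property of transcripts (see, e.g., \cite{BJKS04}), and
Claim~\ref{claim:convex} is a comparison of $f$-divergences of a standard kind
(see, e.g., \cite{SV16}). We prove both.

\paragraph{Paper organization.}
Section~\ref{sec:fixed} bounds the error in terms of information, for a fixed
set of candidates. Section~\ref{sec:cost} bounds the information in terms of
space. Section~\ref{sec:needle} averages over the candidates and proves
Theorem~\ref{thm:main}. Section~\ref{sec:open} lists two questions.

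\section{Lower bound for a fixed set of candidates}
\label{sec:fixed}

\paragraph{Notations.}
We write $\log$ for the logarithm in base two, and set $0\log0=0$. Random
variables are in boldface, and $\E_x$ is the average over $x\in[n]$. Throughout,
$\rX=(\rX_1,\ldots,\rX_t)$ is a \emph{uniform} stream. We write $\rX_{<a}$ for
the samples before position $a$, and $\rX_{\ge b}$ for those from position $b$
on. Entropy and mutual information are denoted by $H(\cdot)$ and
$I(\cdot:\cdot)$.

\paragraph{Algorithms.}
The total error of a randomized algorithm is an average over its random string.
So it suffices to treat a deterministic algorithm, and we fix one from now on.
Its state lies in $\bits^s$. The first pass starts from a fixed state, and each
later pass starts from the state in which the previous one ended. An update is
an arbitrary function of the current state, the current sample, its position and
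the pass number. The output is a function of the final state.

\paragraph{Transcripts.}
For $b\in[t]$, let $M_b(X)\in\bits^{\ell s}$ list the $\ell$ states, one per
pass, that the algorithm holds just before it reads $X_b$. Let $M_{t+1}(X)$ list
the states at the ends of the $\ell$ passes. The transcript of a set
$S\subseteq[t]$ is
$$
\Pi_S(X)=\bigl(M_b(X): b\in S\cup\{t+1\}\bigr).
$$
It determines the output. We write $\rM_b=M_b(\rX)$ and $\rPi_S=\Pi_S(\rX)$.

\begin{definition}[Planting on a set of candidates]
For $S\subseteq[t]$, the distribution $\planted[S]$ is obtained from a uniform
stream by drawing a uniform needle $x\in[n]$, and overwriting each position in
$S$ by $x$ independently with probability $1/2$. We denote by $\err(S)$ the
total error of the algorithm when $\planted[S]$ takes the place of the planted
model.
\end{definition}

\begin{lemma}
\label{lemma:error}
For every $S\subseteq[t]$,
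$$
\err(S)\ge2^{-\frac14\sum_{a\in S}I(\rX_a:\rPi_S)}.
$$
\end{lemma}

The proof uses two claims.

\begin{claim}
\label{claim:rectangle}
Conditioned on any value $\pi$ of $\rPi_S$, the samples $(\rX_a:a\in S)$ are
independent.
\end{claim}

\begin{proof}
Cut $[t]$ just before each position in $S$. This gives intervals (the first may
be empty), each containing at most one position of $S$. Together with the fixed
initial state, $\pi$ prescribes an entry state and an exit state for every
interval in every pass. By induction along the run, $\Pi_S(X)=\pi$ if and only
if the samples of every interval lead from its entry state to its exit state in
every pass. Each of these conditions involves a single interval. Hence
$\{X:\Pi_S(X)=\pi\}$ is a Cartesian product over the intervals, and the
conditioned stream is uniform on this product.
\end{proof}

\begin{claim}
\label{claim:convex}
Let $\rY$ be a random variable on $[n]$, and let $r(x)=n\Pr[\rY=x]$. Then
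$$
\E_x\log\frac{1+r(x)}{2}\ge-\frac14\bigl(\log n-H(\rY)\bigr).
$$
\end{claim}

\begin{proof}
The function $g(z)=\log\frac{1+z}{2}+\frac14z\log z$ is convex on $[0,\infty)$,
because $(\ln2)\,g''(z)=\frac1{4z}-\frac1{(1+z)^2}\ge0$. Therefore
$\E_x\,g(r(x))\ge g(\E_x\,r(x))=g(1)=0$. This is the claim, as
$\E_x[r(x)\log r(x)]=\log n-H(\rY)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:error}]
Let $P_0$ and $P_1$ be the distributions of the transcript $\Pi_S$ under the
uniform model and under $\planted[S]$. Fix $\pi$ with $P_0(\pi)>0$, and let
$$
r_a(x)=n\Pr[\rX_a=x\mid\rPi_S=\pi],\qquad
d(\pi)=\sum_{a\in S}\bigl(\log n-H(\rX_a\mid\rPi_S=\pi)\bigr)\ge0.
$$
Under $\planted[S]$, a stream $X$ has probability
$n^{-t}\,\E_x\prod_{a\in S}\frac{1+n\one{X_a=x}}{2}$. We sum this over the
streams with transcript $\pi$, and then apply Claim~\ref{claim:rectangle}:
$$
\frac{P_1(\pi)}{P_0(\pi)}
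=\E_x\,\E\left[\prod_{a\in S}\frac{1+n\one{\rX_a=x}}{2}\;\middle|\;\rPi_S=\pi\right]
=\E_x\prod_{a\in S}\frac{1+r_a(x)}{2}.
$$
By concavity of the logarithm and Claim~\ref{claim:convex},
$$
\log\frac{P_1(\pi)}{P_0(\pi)}
\ge\sum_{a\in S}\E_x\log\frac{1+r_a(x)}{2}\ge-\frac{d(\pi)}{4}.
$$
Depending on its output, the transcript $\pi$ contributes either $P_0(\pi)$ or
$P_1(\pi)$ to $\err(S)$. Both are at least $P_0(\pi)2^{-d(\pi)/4}$. Summing over
$\pi$ and using convexity,
$$
\err(S)\ge\E\bigl[2^{-d(\rPi_S)/4}\bigr]\ge2^{-\E[d(\rPi_S)]/4}.
$$
Finally, $\E[d(\rPi_S)]=\sum_{a\in S}I(\rX_a:\rPi_S)$, since $H(\rX_a)=\log n$.
\end{proof}

\section{Interval costs}
\label{sec:cost}

We now bound the information terms in Lemma~\ref{lemma:error} by quantities that
depend on two positions only. For $a\in S$, let $\nxt_S(a)$ be the smallest
element of $S\cup\{t+1\}$ that is larger than $a$.

\begin{definition}[Cost of an interval]
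For $1\le a<b\le t+1$, let
$$
c(a,b)=I(\rX_a:\rM_b\mid\rX_{<a},\rX_{\ge b}).
$$
\end{definition}

\begin{lemma}
\label{lemma:cost}
The costs have the following properties:
\begin{enumerate}
\item $I(\rX_a:\rPi_S)\le c(a,\nxt_S(a))$ for every $S\subseteq[t]$ and $a\in S$.
\item $\sum_{a<b}c(a,b)\le\ell s$ for every $b\le t+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first item, let $b=\nxt_S(a)$. Knowing $\rM_b$, $\rX_{<a}$ and
$\rX_{\ge b}$, we can replay the passes one after another: run the algorithm on
$\rX_{<a}$, jump to position $b$ by loading this pass's state from $\rM_b$, and
continue on $\rX_{\ge b}$. This recovers $\rM_j$ for all $j\le a$ and all
$j\ge b$. No element of $S$ lies strictly between $a$ and $b$, so it recovers
$\rPi_S$. Hence
$$
I(\rX_a:\rPi_S)\le I(\rX_a:\rM_b,\rX_{<a},\rX_{\ge b})=c(a,b),
$$
where the equality holds because $\rX_a$ is independent of
$(\rX_{<a},\rX_{\ge b})$.

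The second item is the chain rule:
\[
\sum_{a<b}c(a,b)=I(\rX_{<b}:\rM_b\mid\rX_{\ge b})\le H(\rM_b)\le\ell s.
\qedhere
\]
\end{proof}

\section{Lower bound for the needle problem}
\label{sec:needle}

It remains to choose the candidates at random.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume first that $p\le1/2$. Let $\rS\subseteq[t]$ contain each position
independently with probability $2p$. Drawing $\rS$ and then a stream from
$\planted[\rS]$ overwrites each position independently with probability $p$.
This is the planted model, so $\err=\E[\err(\rS)]$.

Let $\cost(S)=\sum_{a\in S}c(a,\nxt_S(a))$ if $|S|\ge2$, and $\cost(S)=0$
otherwise. Then for every $S$,
$$
\err(S)\ge2^{-\cost(S)/4}.
$$
For $|S|\ge2$ this follows from Lemma~\ref{lemma:error} and the first item of
Lemma~\ref{lemma:cost}. For $|S|\le1$ the distribution $\planted[S]$ is uniform,
and so $\err(S)=1$.

A term $c(a,b)$ with $b\le t$ appears in $\cost(\rS)$ only if $a,b\in\rS$, which
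has probability $4p^2$. A term $c(a,t+1)$ appears only if $\rS$ contains $a$ and
some other position, which has probability at most $4p^2t$. The costs are
nonnegative, so the second item of Lemma~\ref{lemma:cost} gives
$$
\E[\cost(\rS)]
\le4p^2\sum_{b\le t}\sum_{a<b}c(a,b)+4p^2t\sum_{a\le t}c(a,t+1)
\le8\ell p^2st.
$$
By convexity,
$$
\err\ge\E\bigl[2^{-\cost(\rS)/4}\bigr]\ge2^{-\E[\cost(\rS)]/4}\ge4^{-\ell p^2st}.
$$

Now suppose that $\err\le2/3$. If $p\le1/2$, then we get
$\ell p^2st\ge\frac12\log(3/2)>1/4$. If $p>1/2$, then $\ell p^2st\ge p^2>1/4$.
\end{proof}

\section{Open problems}
\label{sec:open}

Over large domains, Braverman et al.\ \cite{BGLWWZ24} give a one-pass algorithm
with constant error and space $O(1/(p^2t))$ for $p\le1/\sqrt{t\log^3t}$, which
matches Theorem~\ref{thm:main}. For $p\ge1/\sqrt t$ they achieve space
$O(\log\log t\cdot\log\log\log t)$, in the model used here where updates may
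depend on the position. In that range Theorem~\ref{thm:main} gives only a
constant. Does constant space suffice when $p=C/\sqrt t$ for a large constant
$C$?

A second question concerns small errors. For one pass, and as long as the term
$tw/n$ is negligible, the exponents in \eqref{eq:upper} and in
Theorem~\ref{thm:main} differ by a factor of $O(\log n)$. We do not know the
correct exponent.

\end{document}
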